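# A projection-free accelerated method with optimal linear oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex optimization over a closed, possibly unbounded, convex set that is accessed by minimizing linear functions over its intersections with concentric Euclidean balls. For smooth objectives, Gonçalves, Melo and Monteiro obtained an $\varepsilon$-approximate solution in this model with $\mathcal O(1/\sqrt\varepsilon)$ gradient evaluations and $\mathcal O(1/\varepsilon)$ linear oracle calls. We reduce both counts to $\mathcal O(1+d_0\sqrt{L/\varepsilon})$, with no logarithmic term. Here $L$ is the Lipschitz constant of the gradient and $d_0$ is the unknown distance from the initial point to the solution set. We also prove that this number of linear oracle calls is optimal among deterministic methods, even if the objective is known in advance. The method adapts to unknown Hölder smoothness, and it gives the same quadratic improvement for approximate solutions defined through the first-order optimality condition.

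## 1 Introduction

Conditional gradient methods, which go back to Frank and Wolfe [4], solve the convex problem
$$f^*:=\min_{x\in X}f(x) \tag{1}$$
using linear minimizations in place of projections. When $X$ is compact and $\nabla f$ is $L$-Lipschitz, they find an $\varepsilon$-approximate solution, that is, a point $y\in X$ with $f(y)-f^*\le\varepsilon$, after $\mathcal O(1/\varepsilon)$ linear minimizations over $X$. In high dimension this count cannot be improved [7, 8]. The number of gradients can be lowered to $\mathcal O(1/\sqrt\varepsilon)$ by the sliding technique of Lan and Zhou [10]; see [16] for a universal version.

Gonçalves, Melo and Monteiro [5] extended sliding to unbounded sets. They fix $x^0\in X$ and use a linear optimization (LO) oracle which, given a vector $g$ and a radius $R$, returns a point of
$$\operatorname{Argmin}\{\langle g,u\rangle:\ u\in X,\ \|u-x^0\|\le R\}. \tag{2}$$
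Let $d_0$ be the distance from $x^0$ to the solution set. Their main result [5, Theorem 4.2 and Corollary 4.4] gives an $\varepsilon$-approximate solution with
$$\mathcal O\left(\sqrt{\frac{Ld_0^2+\|\nabla f(x^0)\|^2/L}{\varepsilon}}\right)\ \text{gradients and}\quad \mathcal O\left(\frac{Ld_0^2+\|\nabla f(x^0)\|^2/L}{\varepsilon}\right)\ \text{LO calls}.$$
Later conditional gradient methods for unbounded sets [3, 21] also have bounds of order $1/\varepsilon$ for general smooth convex objectives. The methods of [18, 19] use (2) with a moving center and attain the rates of unaccelerated gradient descent. Faster rates are known under additional geometric assumptions, such as strong convexity of $X$ [11, 17] or an active norm-ball constraint [12].

Our goal is to determine the complexity of (1) under the oracle (2), with fixed center and arbitrary closed convex $X$. We prove the following.

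- For smooth $f$, a total of $\mathcal O(1+d_0\sqrt{L/\varepsilon})$ first-order and LO calls suffices (Corollary 4.2). This order of LO calls is necessary for deterministic methods (Theorem 6.1).
- The same method attains the optimal first-order complexity for every Hölder exponent. If the smoothness parameters are unknown, the only price is an additive logarithm (Theorem 4.1).
- The LO bound of [5, Theorem 5.7] for certified approximate solutions is reduced to the square root of its leading term (Theorem 5.3). The rate $\mathcal O(1/k^2)$ of [5, Theorem 4.2] holds with $k$ counting all oracle calls (Corollary 5.4).

There is no conflict with the lower bounds of [7, 8], because varying $R$ makes (2) stronger than linear minimization over one fixed set. Richtárik and Mahran [19] relate its answers to projections. In fact, the projection subproblems of [5] reduce to univariate convex problems in $R^2$. Solving these by a line search would cost a logarithmic number of LO calls per gradient. We avoid this factor by never solving a projection subproblem: each step makes two LO calls. Unlike [5], we use values of $f$ as well as gradients. Our proofs rely on the roundness of the Euclidean ball and do not cover $\ell_1$ or trace-norm balls.

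Several ingredients come from earlier work. The basic update is Lan's primal-dual averaging step [8], also studied in [12]. The use of curvature of the feasible set goes back to [11]. Increasing a radius under the guidance of affine minorants appears in [1, 6], gap-reduction phases appear in level methods [9], and the comparison of doubling balls appears in [2]. Hölder smoothness is treated as in [15]. The new ingredients are a rule that derives both the stepsize and the next radius from one measured slope, and a restart rule that keeps the cost of each phase free of logarithms.

Section 2 fixes notation and analyzes a single step. Section 3 solves (1) restricted to a ball, and Section 4 removes the restriction. Section 5 treats certified solutions and the rate of convergence. Section 6 proves the lower bound.

## 2 Notation and preliminary results

Let $\mathbb E$ be a finite-dimensional real inner product space, $X\subset\mathbb E$ a closed convex set, $x^0\in X$, and $f:\mathbb E\to\mathbb R$ a convex function. We suppose that (1) has a solution. A *first-order call* at $x\in X$ returns $f(x)$ and a subgradient $\nabla f(x)$. An *oracle call* is either a first-order call or an LO call (2).

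Write $l_f(u,x):=f(x)+\langle\nabla f(x),u-x\rangle$. We assume that, for some $\nu\in[0,1]$ and $L>0$,
$$l_f(u,x)\le f(u)\le l_f(u,x)+\frac L2\|u-x\|^{1+\nu}\qquad\forall u,x\in X. \tag{3}$$
The setting of [5], where $\nabla f$ is $L$-Lipschitz on $X$, is covered by $\nu=1$. We put $\theta:=2/(1+3\nu)$.

### 2.1 Slopes and curvature

It is convenient to index balls by their squared radius. For $s\ge0$ and an affine function $\Gamma$, define
$$K_s:=\{u\in X:\|u-x^0\|^2\le s\},\qquad v(s):=\min_{K_s}f,\qquad \varphi_\Gamma(s):=\min_{K_s}\Gamma.$$
One LO call evaluates $\varphi_\Gamma(s)$. The functions $v$ and $\varphi_\Gamma$ are nonincreasing. They are also convex, since $(1-\lambda)K_s+\lambda K_t\subset K_{(1-\lambda)s+\lambda t}$ for $\lambda\in[0,1]$.

For $0\le s<s'$, consider the slope
$$\sigma:=\frac{\varphi_\Gamma(s)-\varphi_\Gamma(s')}{s'-s}\ge0. \tag{4}$$
A convex function lies above the extension of each of its chords, so
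$$\varphi_\Gamma(t)\ge\varphi_\Gamma(s)-\sigma(t-s)\qquad\forall t\in[0,s]\cup[s',\infty). \tag{5}$$

The next lemma turns this slope into quadratic growth of $\Gamma$ around its minimizer. It replaces the proximal term of an accelerated gradient method.

**Lemma 2.1.** *Let $\sigma$ be as in (4), let $x$ minimize $\Gamma$ over $K_s$, and suppose that $h=0$ or $h\ge s'-s$. Then*
$$\Gamma(u)\ge\Gamma(x)+\sigma\left(\|u-x\|^2-2h\right)\qquad\forall u\in K_{s+h}.$$

*Proof.* Let $\Delta:=\|u-x\|^2$. If $\Delta\le h$, then (5) gives
$$\Gamma(u)\ge\varphi_\Gamma(s+h)\ge\Gamma(x)-\sigma h\ge\Gamma(x)+\sigma(\Delta-2h).$$
If $\Delta>h$, take $\lambda\in(0,1)$ with $(1-\lambda)\Delta>h$. The point $u_\lambda:=(1-\lambda)x+\lambda u$ belongs to $X$ and satisfies
$$\|u_\lambda-x^0\|^2\le(1-\lambda)s+\lambda(s+h)-\lambda(1-\lambda)\Delta=s-\lambda[(1-\lambda)\Delta-h].$$
The right-hand side lies in $[0,s]$. Hence (5) yields
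$$\lambda[\Gamma(u)-\Gamma(x)]=\Gamma(u_\lambda)-\varphi_\Gamma(s)\ge\sigma\lambda[(1-\lambda)\Delta-h].$$
Dividing by $\lambda$ and letting $\lambda\downarrow0$, we get $\Gamma(u)-\Gamma(x)\ge\sigma(\Delta-h)$, which implies the claim. □

### 2.2 An accelerated step

A *state* is a quadruple $S=(s,\Gamma,x,y)$ in which $s\ge0$, $\Gamma\le f$ is affine, $x$ minimizes $\Gamma$ over $K_s$, and $y\in K_s$. Its *gap* is $G(S):=f(y)-\Gamma(x)$. Every state satisfies
$$\Gamma(x)\le v(s)\le f(y). \tag{6}$$
Given $\alpha\in(0,1)$ and $s^+\ge s$, we define a new state $S^+=(s^+,\Gamma^+,x^+,y^+)$ by
$$\begin{aligned}\tilde x&:=(1-\alpha)y+\alpha x, &\Gamma^+&:=(1-\alpha)\Gamma+\alpha\, l_f(\cdot,\tilde x),\\ x^+&\in\operatorname{Argmin}_{K_{s^+}}\Gamma^+,\qquad &y^+&:=(1-\alpha)y+\alpha x^+.\end{aligned} \tag{7}$$
Computing $S^+$ and its gap takes one LO call and two first-order calls.

**Lemma 2.2.** *Let $S$ be a state, let $\sigma$ be as in (4), and suppose that $h:=s^+-s$ is zero or at least $s'-s$. Assume that $\Lambda>0$ and $\omega\ge0$ satisfy*
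$$\frac L2t^{1+\nu}\le\Lambda t^2+\omega\qquad\forall t\ge0, \tag{8}$$
*and that $\Lambda\alpha^2=(1-\alpha)\sigma$. Then*
$$G(S^+)\le(1-\alpha)G(S)+2\Lambda\alpha^2h+\omega.$$

*Proof.* We have $y^+-\tilde x=\alpha(x^+-x)$ and $l_f(y,\tilde x)\le f(y)$. Thus (3) and (8) give
$$f(y^+)\le(1-\alpha)f(y)+\alpha\, l_f(x^+,\tilde x)+\Lambda\alpha^2\|x^+-x\|^2+\omega.$$
Subtracting $\Gamma^+(x^+)$ and applying Lemma 2.1 with $u=x^+$, we obtain
$$\begin{aligned}G(S^+)&\le(1-\alpha)[f(y)-\Gamma(x^+)]+\Lambda\alpha^2\|x^+-x\|^2+\omega\\ &\le(1-\alpha)G(S)-(1-\alpha)\sigma\left(\|x^+-x\|^2-2h\right)+\Lambda\alpha^2\|x^+-x\|^2+\omega.\end{aligned}$$
The result follows from $(1-\alpha)\sigma=\Lambda\alpha^2$. □

## 3 Radius-sweeping accelerated method

In this section we fix $R>0$ and approximate $f_R:=v(R^2)$. The main tool is the procedure below. It first reduces the gap at a fixed radius, and then enlarges the radius while keeping the gap small.

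---

**Sweep procedure**

**Step 0** The input consists of $\delta>0$, an integer $N\ge2$, a number $U$, and a state $S=(s,\Gamma,x,y)$ with $s\le R^2$. Set $\tau:=R^2/N^2$ and $\Lambda:=\delta/\tau$. The checkpoint $\bar S$ is initially undefined.

**Step 1** If $s=R^2$, set $\sigma:=0$. Otherwise set $s':=\min\{s+\tau,R^2\}$ and compute $\sigma$ from (4) by one LO call.

**Step 2** If $G(S)\le4\delta$, do the following in order:

- (a) if $\bar S$ is undefined or $\Gamma(x)\ge U+5\delta$, set $\bar S:=S$;
- (b) if $\sigma\le2\delta/R^2$, stop and output $(\bar S,y)$.

**Step 3** Let $\alpha\in(0,1)$ solve $\Lambda\alpha^2=(1-\alpha)\sigma$. Set
$$s^+:=\begin{cases}s,&\text{if }G(S)>4\delta,\\ \min\{s+\tau/\alpha,\ R^2\},&\text{if }G(S)\le4\delta,\end{cases}$$
and compute $S^+$ from (7).

**Step 4** If
$$G(S^+)\le(1-\alpha)G(S)+3\alpha\delta, \tag{9}$$
set $S:=S^+$ and go to Step 1. Otherwise stop and declare failure.

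**end**

---

Three comments may help. First, a small slope shows that enlarging the ball cannot lower the optimal value by much, while a large slope supplies the curvature needed in Lemma 2.2. Second, the final radius may be too large to supply the curvature needed at the next accuracy. The next sweep therefore starts from the checkpoint, where $f$ is still provably above $f_R$. Third, the procedure uses neither $L$ nor $\nu$, and stores only a fixed number of vectors.

We call an input $(\delta,N,U,S)$ *admissible* if

- **(A1)** $f_R\le U\le f_R+24\delta$;
- **(A2)** either $G(S)=0$, or both $G(S)\le16\delta$ and $v(s)\ge f_R+20\delta$;
- **(A3)** $v(s+2R^2/N)\le f_R+132\delta$.

Condition (A2) will bound the slopes from below, and (A3) will bound them from above.

**Lemma 3.1.** *For an admissible input, the following statements hold:*

*a) whenever Step 3 is reached, $s<R^2$, the stepsize $\alpha$ is well defined, and $\alpha>1/N$;*

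*b) Step 3 is executed at most $30N$ times, and at most $121N$ oracle calls are made;*

*c) if (8) holds with $\Lambda=\delta/\tau$ and $\omega=\delta/N$, the procedure does not fail.*

*Proof.* Let $s_{\rm in}$ be the input value of $s$. Call a step *reducing* if it starts from a state with gap larger than $4\delta$, and *expanding* otherwise. By (9), each of the inequalities $G\le4\delta$ and $G\le16\delta$ persists once it holds. In particular, all reducing steps precede all expanding steps.

a) Suppose that the current gap exceeds $4\delta$. Then $s=s_{\rm in}$ and the second alternative in (A2) holds. By (6),
$$\varphi_\Gamma(s)=f(y)-G(S)\ge v(s_{\rm in})-16\delta\ge f_R+4\delta\ge\varphi_\Gamma(R^2)+4\delta.$$
Hence $s<R^2$, and (5) with $t=R^2$ gives $\sigma\ge4\delta/R^2$. If instead the gap is at most $4\delta$, Step 3 is reached only when $\sigma>2\delta/R^2$, which also forces $s<R^2$.

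The function $\alpha\mapsto\alpha^2/(1-\alpha)$ increases from $0$ to $\infty$ on $(0,1)$. So in both cases $\alpha$ is well defined, and
$$\frac{\alpha^2}{1-\alpha}=\frac\sigma\Lambda>\frac2{N^2}\ge\frac{N^{-2}}{1-N^{-1}}$$
shows that $\alpha>1/N$.

b) By (9) and (a), after $k$ accepted reducing steps we have $G-3\delta\le13\delta(1-1/N)^k$. Since $13e^{-3}<1$, there are at most $3N$ reducing steps.

Suppose that there are more than $27N$ expanding steps. By (a), each of the first $27N$ ends with $s<R^2$, and therefore increases $s$ by exactly $\tau/\alpha>\tau$. Put
$$a:=s_{\rm in}+2N\tau=s_{\rm in}+2R^2/N.$$
For $0\le k\le25N$, let $t_k$ be the value of $(s-a)/\tau$ after $2N+k$ expanding steps. Then $t_k\ge0$. For the corresponding state, (5) with $t=a$, (A3) and $f(y)\ge f_R$ give
$$\sigma(s-a)\le\varphi_\Gamma(a)-\varphi_\Gamma(s)\le v(a)-f(y)+4\delta\le136\delta.$$
The stepsize at this state satisfies $\alpha^2\le\sigma/\Lambda=\sigma\tau/\delta$, so $\alpha^2t_k\le136$. Consequently,
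$$t_{k+1}=t_k+\frac1\alpha\ge t_k+\max\left\{1,\frac{\sqrt{t_k}}{12}\right\},\qquad 0\le k<25N.$$
Lemma A.1 in the appendix gives $t_{25N}\ge N^2$. This means $s\ge a+R^2$, a contradiction.

Thus Step 3 is executed at most $30N$ times. Each pass through Steps 1–4 makes four oracle calls, and a final visit to Step 1 makes at most one. The total is at most $120N+1\le121N$.

c) The increment $h=s^+-s$ is zero or at least $s'-s$, and $h\le\tau/\alpha$. Lemma 2.2 and (a) give
$$G(S^+)\le(1-\alpha)G(S)+2\alpha\Lambda\tau+\delta/N\le(1-\alpha)G(S)+3\alpha\delta.\qquad\square$$

The next result allows sweeps to be chained.

**Proposition 3.2.** *Suppose that the procedure, given an admissible input, outputs $(\bar S,w)$. Then $w\in K_{R^2}$ and $f(w)\le f_R+6\delta$. Moreover, $(\delta/4,\,2N,\,f(w),\,\bar S)$ is admissible.*

*Proof.* Let $(s,\Gamma,x,w)$ be the final state. Since $s\le R^2$, we have $w\in K_{R^2}$. The stopping test and (5) give
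$$f_R\ge\varphi_\Gamma(R^2)\ge\Gamma(x)-\sigma(R^2-s)\ge\Gamma(x)-2\delta\ge f(w)-6\delta,$$
where the second inequality is trivial if $s=R^2$. This proves the first assertion, and also (A1) for the new input.

Write $\bar S=(\bar s,\bar\Gamma,\bar x,\bar y)$. By construction, $G(\bar S)\le4\delta=16(\delta/4)$. If $\bar\Gamma(\bar x)\ge U+5\delta$, then (6) and (A1) give $v(\bar s)\ge f_R+20(\delta/4)$. Otherwise, $\bar S$ is the first state with gap at most $4\delta$. In that case, either it is the input state and has gap zero, or $\bar s=s_{\rm in}$ and $v(\bar s)\ge f_R+20\delta$. So (A2) holds for the new input.

Condition (A3) for the new input reads
$$v(\bar s+R^2/N)\le f_R+33\delta. \tag{10}$$
If $\bar S$ is the final state, (10) follows from $v(\bar s)\le f(w)\le f_R+6\delta$. Otherwise, let $S^+$ be the successor of $\bar S$. Lemma 3.1(a) gives $s^+\le\bar s+N\tau=\bar s+R^2/N$. The state $S^+$ has gap at most $4\delta$ but was not recorded in Step 2(a), so $\Gamma^+(x^+)<U+5\delta$. Therefore
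$$v(\bar s+R^2/N)\le f(y^+)\le U+9\delta\le f_R+33\delta.\qquad\square$$

The following method chains $J$ sweeps, and increases $J$ whenever a test fails.

---

**Radius-sweeping (RS) method**

**Step 0** The input consists of $R>0$ and $\eta>0$. Set $\Gamma_0:=l_f(\cdot,x^0)$ and $S_0:=(0,\Gamma_0,x^0,x^0)$. Compute a minimizer $w^0$ of $\Gamma_0$ over $K_{R^2}$ and the value $f(w^0)$. Set $J:=0$.

**Step 1** Set $\delta_j:=4^{J-j}\eta/6$ for $j=0,\dots,J$. If $f(w^0)-\Gamma_0(w^0)>6\delta_0$, go to Step 3.

**Step 2** For $j=1,\dots,J$, run the sweep procedure with input $(\delta_j,2^j,f(w^{j-1}),S_{j-1})$ and call its output $(S_j,w^j)$. As soon as a sweep fails, go to Step 3. If none fails, stop and output $w^J$.

**Step 3** Set $J:=J+1$ and go to Step 1.

**end**

---

**Theorem 3.3.** *The RS method outputs a point $w\in K_{R^2}$ with $f(w)-f_R\le\eta$ after at most $3+1000\,\kappa(R,\eta)$ oracle calls, where*
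$$\kappa(R,\eta):=\left(\frac{3LR^{1+\nu}}{\eta}\right)^{\theta}.$$

*Proof.* Suppose that Step 2 is reached. Then $f(w^0)\le\Gamma_0(w^0)+6\delta_0\le f_R+6\delta_0$. If $J\ge1$, the input of the first sweep is admissible: (A1) holds because $6\delta_0=24\delta_1$, (A2) because $G(S_0)=0$, and (A3) because $N=2$ and $v(R^2)=f_R$. By Proposition 3.2 and induction, every sweep receives an admissible input. Any output therefore satisfies $f(w^J)\le f_R+6\delta_J=f_R+\eta$.

We next show that the method stops once $\bar N:=2^J\ge\kappa(R,\eta)$. All sweeps for this value of $J$ use the same constant
$$\Lambda=\frac{4^j\delta_j}{R^2}=\frac{\eta\bar N^2}{6R^2}.$$
Let $\bar t:=R\bar N^{-3/2}$ and $\bar\omega:=\Lambda\bar t^{\,2}=\eta/(6\bar N)$. The inequality $\bar N\ge\kappa(R,\eta)$ is equivalent to $(L/2)\bar t^{\,1+\nu}\le\bar\omega$. Hence, for all $t\ge0$,
$$\frac L2t^{1+\nu}\le\bar\omega\,(t/\bar t)^{1+\nu}\le\bar\omega\left[(t/\bar t)^2+1\right]=\Lambda t^2+\bar\omega.$$
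Together with (3), this gives $f(w^0)-\Gamma_0(w^0)\le\Lambda R^2+\bar\omega\le2\delta_0$, so Step 2 is reached. Since $\bar\omega\le\delta_j/2^j$ for all $j\le J$, Lemma 3.1(c) shows that no sweep fails.

Step 0 makes three calls, and nothing more is spent if the method stops with $J=0$. Otherwise, the final value $\bar J$ of $J$ satisfies $2^{\bar J}<2\kappa(R,\eta)$. By Lemma 3.1(b), the sweeps then make at most
$$\sum_{J=1}^{\bar J}\sum_{j=1}^J121\cdot2^j\le484\cdot2^{\bar J}\le1000\,\kappa(R,\eta)$$
calls. □

## 4 Adaptive radius-sweeping method

The bound in Theorem 3.3 depends on neither $f(x^0)-f_R$ nor $\|\nabla f(x^0)\|$. We can therefore treat an unbounded set by doubling the radius and starting afresh each time.

---

**Adaptive radius-sweeping (ARS) method**

The input consists of $R_0>0$ and positive tolerances $\{\eta_i\}$. For $i=0,1,\dots$, set $R_i:=2^iR_0$ and let $y^i$ be the output of the RS method with input $(R_i,\eta_i)$.

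---

From now on we write
$$\bar R:=\max\{R_0,d_0\},\qquad m:=\lceil\log_2(\bar R/R_0)\rceil,$$
so that $d_0\le R_m\le2\bar R$. The following theorem is our main result.

**Theorem 4.1.** *Let $\varepsilon>0$ and $R_0>0$ be arbitrary, and run the ARS method with $\eta_i\equiv\varepsilon$. Then $f(y^i)-f^*\le\varepsilon$ for every $i\ge m$. The number of oracle calls made up to the computation of $y^m$ is at most*
$$6+3\log_2\frac{\bar R}{R_0}+8000\left(\frac{3L\bar R^{1+\nu}}{\varepsilon}\right)^{2/(1+3\nu)}. \tag{11}$$
*The method uses none of $L$, $\nu$, $d_0$ and $f^*$.*

*Proof.* For $i\ge m$ we have $v(R_i^2)=f^*$, so the first claim follows from Theorem 3.3. The exponent $(1+\nu)\theta$ lies in $[1,2]$. Doubling $R$ therefore multiplies $\kappa(R,\varepsilon)$ by a factor between $2$ and $4$, and
$$\sum_{i=0}^m\kappa(R_i,\varepsilon)\le2\kappa(R_m,\varepsilon)\le8\kappa(\bar R,\varepsilon).$$
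Summing the bounds of Theorem 3.3 and using $m\le1+\log_2(\bar R/R_0)$ gives (11). □

When the smoothness parameters are known, as they are in [5], a suitable $R_0$ removes the logarithm.

**Corollary 4.2.** *With $R_0=(\varepsilon/L)^{1/(1+\nu)}$ and $\eta_i\equiv\varepsilon$, the ARS method generates an $\varepsilon$-approximate solution within $\mathcal O(1+(Ld_0^{1+\nu}/\varepsilon)^\theta)$ oracle calls. In particular, if $\nabla f$ is $L$-Lipschitz on $X$, the numbers of first-order calls and of LO calls are both*
$$\mathcal O\left(1+d_0\sqrt{L/\varepsilon}\right).$$
*The implied constants are absolute.*

*Proof.* For this choice of $R_0$,
$$\log_2\frac{\bar R}{R_0}\le\left(\frac{\bar R}{R_0}\right)^{(1+\nu)\theta}=\left(\frac{L\bar R^{1+\nu}}\varepsilon\right)^\theta=\max\left\{1,\left(\frac{Ld_0^{1+\nu}}\varepsilon\right)^\theta\right\}.$$
Substitute this into (11) and use $3^\theta\le9$. □

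**Remark 4.3.** If no parameter is known and $\nabla f(x^0)\neq0$, one may take $R_0=\varepsilon/\|\nabla f(x^0)\|$. If $d_0\le R_0$, convexity shows that $x^0$ is already an $\varepsilon$-approximate solution. Otherwise (11) holds with $\bar R=d_0$.

## 5 Certified solutions and rate of convergence

In this section we take $\nu=1$. Without a bound on $d_0$, the method cannot tell when $i\ge m$. We therefore consider the following notion from [5, Definition 5.1], which admits a stopping test.

**Definition 5.1.** A point $y\in X$ is a *$(\rho,\varepsilon)$-solution* of (1) if some $p$ with $\|p\|\le\rho$ satisfies $f(u)\ge f(y)+\langle p,u-y\rangle-\varepsilon$ for all $u\in X$.

**Lemma 5.2.** *Let $y\in K_{R^2}$ and $\gamma>0$ satisfy $f(y)-v(4R^2)\le\gamma$. Then $y$ is a $(\gamma/R,\gamma)$-solution, and $f(y)-f^*\le\gamma(R+d_0)/R$.*

*Proof.* We claim that
$$f(u)\ge f(y)-\gamma\max\{1,\|u-y\|/R\}\qquad\forall u\in X. \tag{12}$$
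If $\|u-y\|\le R$, this holds because $u\in K_{4R^2}$. Otherwise, let $\lambda:=R/\|u-y\|$. Then $y+\lambda(u-y)\in K_{4R^2}$, so convexity gives $f(y)-\gamma\le(1-\lambda)f(y)+\lambda f(u)$, which is (12). Taking for $u$ the solution nearest to $x^0$ proves the bound on $f(y)-f^*$.

Inequality (12) also implies
$$\inf_{u\in X}\ \max_{\|p\|\le\gamma/R}\ \{f(u)-f(y)+\gamma-\langle p,u-y\rangle\}\ge0.$$
The expression in braces is continuous, convex in $u$ and affine in $p$, and $p$ ranges over a compact convex set. By the minimax theorem [20], the infimum and the maximum may be exchanged. This provides the required $p$. □

**Theorem 5.3.** *Let $\rho>0$, $\varepsilon\in(0,\infty]$ and $R_0\ge\min\{\sqrt{\varepsilon/L},\rho/L\}$. Run the ARS method with $\eta_i=\min\{\varepsilon,\rho R_i\}/3$, and stop at the first $i\ge1$ such that*
$$f(y^{i-1})-f(y^i)+\eta_i\le3\eta_{i-1}. \tag{13}$$
*Then $y^{i-1}$ is a $(\rho,\varepsilon)$-solution with $f(y^{i-1})-f^*\le3\rho\bar R$, and the number of oracle calls is*
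$$\mathcal O\left(\max\left\{\sqrt{L\bar R/\rho},\ \bar R\sqrt{L/\varepsilon}\right\}\right). \tag{14}$$
*For $R_0=\min\{\sqrt{\varepsilon/L},\rho/L\}$, this number is $\mathcal O\big(1+\sqrt{Ld_0/\rho}+d_0\sqrt{L/\varepsilon}\big)$.*

*Proof.* Since $f(y^m)-f(y^{m+1})\le f(y^m)-f^*\le\eta_m$ and $\eta_{m+1}\le2\eta_m$, the method stops at some $i\le m+1$. At that index, Theorem 3.3 and (13) give
$$f(y^{i-1})-v(4R_{i-1}^2)\le f(y^{i-1})-f(y^i)+\eta_i\le\min\{\varepsilon,\rho R_{i-1}\}.$$
Both assertions about $y^{i-1}$ now follow from Lemma 5.2 and $R_{i-1}\le2\bar R$.

To count the calls, note that
$$\kappa(R_j,\eta_j)=3\max\left\{\sqrt{LR_j/\rho},\ R_j\sqrt{L/\varepsilon}\right\}.$$
These numbers are at least $3$, by the assumption on $R_0$, and each is at least $\sqrt2$ times the previous one. By Theorem 3.3, the total cost is $\mathcal O(\kappa(R_{m+1},\eta_{m+1}))$. As $R_{m+1}\le4\bar R$, this proves (14). For the last assertion, either $\bar R=d_0$, or $\bar R=R_0$ and the maximum in (14) equals $1$. □

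The corresponding LO bound in [5, Theorem 5.7] is $\mathcal O(L\max\{d_0/\rho,d_0^2/\varepsilon\})$ plus a logarithmic term.

Finally, we derive a rate that needs no target accuracy. Let $\hat x$ minimize $l_f(u,x^0)+2L\|u-x^0\|^2$ over $u\in X$. The hypothesis of [5, Theorem 4.2] is that the initial radius is at least $\|\hat x-x^0\|$. Under that hypothesis, [5] reaches the accuracy (15) below with $\mathcal O(k^2)$ LO calls.

**Corollary 5.4.** *Let $R_0>0$ satisfy $R_0\ge\|\hat x-x^0\|$. Run the method of Theorem 5.3 successively for $n=0,1,\dots$, with $\varepsilon=\infty$ and $\rho=LR_0/4^n$. Let $z^k$ be the best point at which $f$ was evaluated during the first $k$ oracle calls. Then there is an absolute constant $C$ such that*
$$f(z^k)-f^*\le\frac{CL(d_0^2+R_0^2)}{k^2}\qquad\forall k\ge3. \tag{15}$$

*Proof.* By (14), run $n$ makes at most $2^nB$ calls, where $B:=c\sqrt{\bar R/R_0}$ and $c$ is absolute. If $k\ge2B$, choose $n\ge0$ with $2^{n+1}B\le k<2^{n+2}B$. Runs $0,\dots,n$ finish within $k$ calls, so
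$$f(z^k)-f^*\le\frac{3LR_0\bar R}{4^n}\le\frac{48c^2L\bar R^2}{k^2}.$$

Now let $3\le k<2B$. The first three calls compute a minimizer $w^0$ of $l_f(\cdot,x^0)$ over $K_{R_0^2}$ and evaluate $f(w^0)$. Let $x^*$ be the solution nearest to $x^0$. The optimality condition for $\hat x$ gives
$$l_f(\hat x,x^0)\le l_f(x^*,x^0)+4L\langle\hat x-x^0,x^*-\hat x\rangle\le f^*+4LR_0d_0.$$
Since $\hat x\in K_{R_0^2}$, inequality (3) gives $f(w^0)\le l_f(\hat x,x^0)+LR_0^2/2$. Therefore
$$f(z^k)-f^*\le5LR_0\bar R\le\frac{20c^2L\bar R^2}{k^2}.\qquad\square$$

## 6 A lower complexity bound

For $X=\mathbb E$ the LO oracle carries no information. The classical lower bounds (see [13, 15]) then show that the first-order count in Corollary 4.2 is optimal in high dimension, for every $\nu$. They say nothing about LO calls, however, since a method could evaluate many gradients between two such calls.

We now show that, for $\nu=1$, the LO count is optimal even with unlimited access to $f$. We do not claim this for $\nu<1$. The proof uses Nesterov's quadratic chain [14], split into two interlacing parts as in Woodworth and Srebro [22]. Here one part is a fixed objective and the other is the feasible set.

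**Theorem 6.1.** *Let $L,d>0$, let $k\ge0$ be an integer, and take $\mathbb E=\mathbb R^{3k+5}\times\mathbb R^{3k+5}$ and $x^0=0$. There is a convex quadratic $f$ with $L$-Lipschitz gradient that has the following property. Consider any deterministic method that knows $f$ and $d$ and accesses $X$ through at most $k$ calls to (2). Then there are a linear subspace $X$ with $d_0=d$ and a valid LO oracle for which the output $y$ either lies outside $X$ or satisfies*
$$f(y)-f^*\ge\frac{3Ld_0^2}{32(k+2)^2}.$$

*Proof.* Put $n:=2k+3$ and define $\gamma>0$ by $d^2=\gamma^2n(2n+1)/(6(n+1))$. Fix a unit vector $e\in\mathbb R^{3k+5}$ and let
$$f(a,b):=\frac L2\left\|b-\frac\gamma2e\right\|^2.$$
Given two orthonormal systems $p_0,\dots,p_n$ and $q_0,\dots,q_n$ with $p_0=q_0=e$, define
$$w_i:=\tfrac12(p_{i-1}+p_i,\ q_{i-1}-q_i),\quad i=1,\dots,n,\qquad X:=\operatorname{span}\{w_1,\dots,w_n\}.$$
The vectors $w_i$ are orthonormal. With the conventions $c_0:=\gamma$ and $c_{n+1}:=0$, we have
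$$f\Big(\sum_{i=1}^nc_iw_i\Big)=\frac L8\sum_{i=0}^n(c_{i+1}-c_i)^2. \tag{16}$$
The unique minimizer over $X$ has coefficients $c_i=\gamma(1-i/(n+1))$. Hence
$$f^*=\frac{L\gamma^2}{16(k+2)},\qquad d_0^2=d^2\le\frac{2\gamma^2(k+2)}3. \tag{17}$$

We choose the two systems while the method runs, and may assume that it makes exactly $k$ calls. When the $j$-th query arrives, with direction $g^j=(a^j,b^j)$ and radius $r_j$, choose unit vectors
$$p_j\perp\{p_0,\dots,p_{j-1},a^1,\dots,a^j\},\qquad q_j\perp\{q_0,\dots,q_{j-1},b^1,\dots,b^j\}.$$
Let $\pi^j:=\sum_{i\le j}\langle g^j,w_i\rangle w_i$. Answer $-r_j\pi^j/\|\pi^j\|$ if $\pi^j\ne0$, and $0$ otherwise.

After the method outputs $y=(a^{k+1},b^{k+1})$, complete both orthonormal systems so that $p_i\perp a^j$ and $q_i\perp b^j$ for all $i\ge k+1$ and $j\le k+1$. Each vector is subject to at most $n+k+1=3k+4$ orthogonality conditions, so all these choices are possible.

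By construction, $\langle g^j,w_i\rangle=0$ for $i>j$. Thus $\pi^j$ is the orthogonal projection of $g^j$ onto $X$, and every answer is valid for (2). Likewise, $\langle y,w_i\rangle=0$ for $i\ge k+2$. If $y\in X$, its coefficient $c_{k+2}$ therefore vanishes. By (16) and the Cauchy–Schwarz inequality,
$$f(y)\ge\frac L8\sum_{i=0}^{k+1}(c_{i+1}-c_i)^2\ge\frac{L\gamma^2}{8(k+2)}.$$
Combining this with (17) gives
$$f(y)-f^*\ge\frac{L\gamma^2}{16(k+2)}\ge\frac{3Ld_0^2}{32(k+2)^2}.\qquad\square$$

A deterministic method thus needs at least $d_0\sqrt{3L/(32\varepsilon)}-2$ LO calls in the worst case. Together with Corollary 4.2, this shows that the dimension-free deterministic LO complexity of smooth convex optimization under the oracle (2) is $\Theta(d_0\sqrt{L/\varepsilon})$ as $Ld_0^2/\varepsilon\to\infty$.

## Appendix

### A A property of the sequence $\{t_k\}$

**Lemma A.1.** *If $t_0\ge0$ and $t_{k+1}\ge t_k+\max\{1,\sqrt{t_k}/12\}$ for $0\le k<K$, then $t_k\ge(k/25)^2$ for $0\le k\le K$.*

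*Proof.* The claim holds for $k=0$. If it holds for some $k<K$, then $t_{k+1}\ge k^2/625+\max\{1,k/300\}$. The number $(2k+1)/625$ is at most $1$ when $k\le300$, and at most $k/300$ when $k\ge300$. Hence $t_{k+1}\ge(k+1)^2/625$. □

## References

[1] Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P., and Roy, S. Level-set methods for convex optimization. *Mathematical Programming 174* (2019), 359–390.

[2] Chen, Y., Lan, G., Ouyang, Y., and Zhang, W. Fast bundle-level type methods for unconstrained and ball-constrained convex optimization. arXiv:1412.2128 (2014).

[3] Díaz Millán, R., Lu, T.T., and Ugon, J. Conditional gradient methods on unbounded feasible regions. arXiv:2607.25594 (2026).

[4] Frank, M., and Wolfe, P. An algorithm for quadratic programming. *Naval Research Logistics Quarterly 3* (1956), 95–110.

[5] Gonçalves, M.L.N., Melo, J.G., and Monteiro, R.D.C. Projection-free accelerated method for convex optimization. *Optimization Methods and Software* (2020). Results are numbered as in the version of September 22, 2019.

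[6] Harchaoui, Z., Juditsky, A., and Nemirovski, A. Conditional gradient algorithms for norm-regularized smooth convex optimization. *Mathematical Programming 152* (2015), 75–112.

[7] Jaggi, M. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *Proceedings of the 30th International Conference on Machine Learning* (2013), 427–435.

[8] Lan, G. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550 (2013).

[9] Lan, G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming 149* (2015), 1–45.

[10] Lan, G., and Zhou, Y. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization 26* (2016), 1379–1409.

[11] Levitin, E.S., and Polyak, B.T. Constrained minimization methods. *USSR Computational Mathematics and Mathematical Physics 6*, 5 (1966), 1–50.

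[12] Li, B., Coutino, M., Giannakis, G.B., and Leus, G. How does momentum help Frank Wolfe? arXiv:2006.11116 (2020).

[13] Nemirovski, A., and Yudin, D. *Problem complexity and method efficiency in optimization.* Wiley, 1983.

[14] Nesterov, Y. *Introductory lectures on convex optimization: a basic course.* Kluwer, 2004.

[15] Nesterov, Y. Universal gradient methods for convex optimization problems. *Mathematical Programming 152* (2015), 381–404.

[16] Ouyang, Y., and Squires, T. Universal conditional gradient sliding for convex optimization. arXiv:2103.11026 (2021).

[17] Pokutta, S. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902 (2026).

[18] Richtárik, P., Gruntkowska, K., and Li, H. Broximal gradient descent: a projection-free sister of projected gradient descent. arXiv:2605.08850 (2026).

[19] Richtárik, P., and Mahran, A. Local LMO is secretly a projection method! arXiv:2609.33383 (2026).

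[20] Sion, M. On general minimax theorems. *Pacific Journal of Mathematics 8* (1958), 171–176.

[21] Wang, H., Lu, H., and Mazumder, R. Frank-Wolfe methods with an unbounded feasible region and applications to structured learning. *SIAM Journal on Optimization 32* (2022), 2938–2968.

[22] Woodworth, B., and Srebro, N. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29* (2016).
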